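# Worst-case Rate of Adam with Power Schedules, up to Logarithms: the Stabilizer and a Cube-Root Error Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liang, Liu and Xu (2023) proved that Adam attains the rate $O(\ln K/\sqrt K)$ on smooth non-convex problems for a wide range of second-moment parameters. Their constants grow like $\epsilon^{-3/2}$, where $\epsilon$ is the stabilizer. We determine how far this can be improved. We take step sizes $\eta_k=k^{-q}$ with $0<q<1$, second-moment parameters $\theta_k=1-k^{-p}$ with $0<p\le1$, momentum bounded away from one, and a fixed dimension $d\ge2$. The stochastic gradients are unbiased and bounded, and their noise law may vary with time. For every $K$ and every $\epsilon\in(0,1]$, we find the worst-case value of $\min_{k\le K}\mathbb E\|\nabla f(\mathbf x^k)\|^2$ up to factors logarithmic in $K/\epsilon$. Besides a noise term and a bias term, the answer contains a mixed term, which equals $(\eta_k(1-\theta_k))^{1/3}$ for small $\epsilon$. As a result, the best rate with polylogarithmic dependence on $1/\epsilon$ has exponent $\min\{p,q,1-q,(p+q)/3\}$. For $q=1/2$ and $1/4\le p\le1$, the optimal constant in front of $1/\sqrt K$ is $\epsilon^{-(1-p)/(1+2p)}$, up to logarithms.

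**Keywords:** Adam, non-convex optimization, ergodic convergence, lower bound, stabilizer

## 1 Introduction

We consider the problem
$$\min_{\mathbf x\in\mathbb R^d}f(\mathbf x),$$
where $f$ is smooth and is accessed through unbiased stochastic gradients $\mathbf g^k$.

Adam (Kingma and Ba, 2015) divides a moving average of the $\mathbf g^k$ by $\sqrt{\mathbf v^k+\epsilon}$, where $\mathbf v^k$ is a moving average of $(\mathbf g^k)^2$ with parameter $\theta_k$. Numerator and denominator share their samples, so the update is biased. Reddi et al. (2018) used rare large gradients to turn this bias into divergence. For fixed $\theta$ and strongly convex problems, Dereich et al. (2025) bounded the limiting distance to the minimizer by a multiple of $1-\theta$, assuming bounded iterates.

Non-convex guarantees fall into two groups. The first avoids polynomial dependence on $1/\epsilon$ but needs a long memory. Zou et al. (2019) and Défossez et al. (2022) have an error term of order $\sqrt{1-\theta_k}$, which reaches $1/\sqrt K$ only for $p\ge1$. Jin et al. (2024) also take $p\ge1$. The second group allows a shorter memory. He et al. (2023, Section 3.1) proved, with the other parameters fixed, that
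$$\min_{k\le K}\mathbb E\|\nabla f(\mathbf x^k)\|^2\le C\,\frac{1+\sum_{k\le K}\eta_k\big(\epsilon^{-1}\eta_k+\epsilon^{-3/2}(1-\theta_k)\big)}{\sum_{k\le K}\eta_k}.\tag{1}$$
For $q=1/2$, this gives $O(\ln K/\sqrt K)$ for every $p\ge1/2$. Since $\epsilon$ is tiny in practice, it matters whether the wider range really costs a power of $1/\epsilon$. We show that it does, and we find the power.

The closest lower bounds known to us are due to Jin et al. (2026). They treat constant steps, $\theta=1-1/K$, a fixed initial accumulator and heavy-tailed noise. One of their examples also gains height on a smooth staircase through asymmetric shocks. Here the gradients are bounded, and the loss comes from repeatedly letting $\mathbf v^k$ decay. Pairing a coordinate of constant slope with coordinates that gain height is an idea of Drori and Shamir (2020).

| Work | Range | Dependence on $1/\epsilon$ | Exponent of $1/K$ | Lower bound |
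|---|---|---|---|---|
| Zou et al. (2019) | $q\ge p/2$ | logarithmic | $\min\{p/2,1-q\}$ | no |
| He et al. (2023) | all $p,q$ | $\epsilon^{-3/2}$ | $\min\{p,q,1-q\}$ | no |
| This paper | all $p,q$ | polylogarithmic | $\min\{p,q,1-q,\frac{p+q}3\}$ | yes, for $d\ge2$ |

*Table 1: Rates for $0<p\le1$ and $0<q<1$, up to logarithms. Zou et al. assume only bounded second moments, use a weaker criterion, and place $\epsilon$ in the initial value of $\mathbf v$.*

Our results hold for these power schedules, in fixed dimension, under Assumptions 1 and 2 below.

- Theorem 2 replaces the error $\epsilon^{-1}\eta_k+\epsilon^{-3/2}(1-\theta_k)$ in (1) by a smaller quantity $\Lambda_k$, at the cost of one logarithm.
- Theorem 3 proves that the resulting rate is optimal up to logarithms, for all $K$ and $\epsilon\in(0,1]$, when $d\ge2$. The hard instances use time-varying noise.
- Corollary 4 gives the exponent in Table 1. Among these schedules, only $(p,q)=(1,1/2)$ attains $1/\sqrt K$ with polylogarithmic dependence on $1/\epsilon$.
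- Corollary 5 shows that for $p=q=1/2$, the factor $\epsilon^{-3/2}$ can be lowered to $\epsilon^{-1/4}$ and no further, up to logarithms.

Section 2 fixes the setting. Sections 3 and 4 contain the upper and lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

Vector operations are element-wise, and $\|\cdot\|$ is the Euclidean norm. The $\sigma$-algebra $\mathcal F^k$ contains all randomness before $\mathbf g^k$ is drawn. Positive constants $c,C$ depend only on $d,p,q$ and the momentum bound $\beta$, and may change from line to line. They never depend on $K$ or $\epsilon$.

| Symbol | Meaning |
|---|---|
| $\eta_k$ | the step size $k^{-q}$, with $0<q<1$ |
| $\delta_k$ | $1-\theta_k=k^{-p}$, with $0<p\le1$ |
| $\lambda_k$ | $(\eta_k\delta_k)^{1/3}$ |
| $s_k$ | $\sum_{j\le k}\eta_j$, which is of order $k^{1-q}$ |
| $P_k$ | $(\mathbf v^k+\epsilon)^{-1/2}$ |

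### 2.2 Definitions

**Definition 1 (Worst-case rate).** For fixed hyperparameters, let
$$R_K=\sup\ \min_{1\le k\le K}\mathbb E\|\nabla f(\mathbf x^k)\|^2,$$
where the supremum is over all objectives, initial points and oracles satisfying Assumptions 1 and 2.

A lower bound on $R_K$ also applies to the last iterate. It applies as well to every ergodic average of the numbers $\mathbb E\|\nabla f(\mathbf x^k)\|^2$ in the sense of He et al.

We compare $R_K$ with $\Gamma_K$, defined by
$$\Lambda_k=\underbrace{\eta_k}_{\text{noise}}+\underbrace{\min\Big\{\delta_k,\frac{\delta_k^2}{\sqrt\epsilon}\Big\}}_{\text{bias}}+\underbrace{\min\Big\{\lambda_k,\frac{\eta_k\delta_k}{\epsilon}\Big\}}_{\text{mixed}},\qquad \Gamma_K=\max_{1\le n\le K}\Big(\frac nK\Big)^{1-q}\Lambda_n .$$
The sequence $\Lambda_k$ is non-increasing.

### 2.3 Assumptions

We use the assumptions of He et al., with the problem constants set to one.

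**Assumption 1.** Almost surely, $\mathbb E[\mathbf g^k\mid\mathcal F^k]=\nabla f(\mathbf x^k)$ and $\|\mathbf g^k\|\le1$.

**Assumption 2.** The gradient $\nabla f$ is $1$-Lipschitz, and $f(\mathbf x^1)-\inf f\le1$.

Assumption 1 does not require identically distributed noise, and neither does the proof of (1).

### 2.4 Adam Algorithm

Fix $\epsilon\in(0,1]$ and any deterministic sequence $0\le\beta_k\le\beta<1$. Starting from $\mathbf m^0=\mathbf v^0=\mathbf 0$, Adam computes
$$\mathbf m^k=\beta_k\mathbf m^{k-1}+(1-\beta_k)\mathbf g^k,\qquad \mathbf v^k=\theta_k\mathbf v^{k-1}+\delta_k(\mathbf g^k)^2,\qquad \mathbf x^{k+1}=\mathbf x^k-\eta_kP_k\mathbf m^k .$$
As in the corollaries of He et al., the schedule gives $\theta_1=0$. Hence $\mathbf v^k$ is a convex combination of $(\mathbf g^1)^2,\dots,(\mathbf g^k)^2$.

## 3 Upper Bound for Adam

**Theorem 2 (Minimum and uniform convergence).** Let $d\ge1$, $0<p\le1$, $0<q<1$ and $\epsilon\in(0,1]$, and let Assumptions 1 and 2 hold. Then for every $K\ge1$,
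$$\sum_{k=1}^K\eta_k\,\mathbb E\|\nabla f(\mathbf x^k)\|^2\le C\ln\frac{2K}\epsilon\ \sum_{k=1}^K\eta_k\Lambda_k .\tag{2}$$
Consequently, both $R_K$ and $\frac1K\sum_{k\le K}\mathbb E\|\nabla f(\mathbf x^k)\|^2$ are at most $C\ln(2K)\ln(2K/\epsilon)\,\Gamma_K$.

*Proof.* See Appendix B.2. ∎

The proof uses the standard auxiliary iterate for momentum (see Liu et al., 2020). Like Wang et al. (2023), it adds a preconditioner-weighted gradient term to the potential. Two further steps give the sharp rate. We cap the preconditioner in the analysis, and we replace each $|\nabla_if|$ by a Moreau envelope that is constant wherever this derivative is small.

## 4 Lower Bound for Adam

### 4.1 Minimum Output

**Theorem 3 (Matching lower bound).** Let $d\ge2$, $0<p\le1$ and $0<q<1$. For every $K\ge1$, every $\epsilon\in(0,1]$ and every deterministic sequence $\beta_k\in[0,\beta]$,
$$R_K\ge\frac{c\,\Gamma_K}{\ln^2(2K)} .$$
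The hard instance may depend on $K$ and $\epsilon$, and its noise law may vary with time.

*Proof.* See Appendix C.2. ∎

We explain informally where the mixed term comes from. Let the iterate rest on a flat part of a staircase until $v\approx r^2$, which takes about $1/\delta$ steps. Then apply noise that is about $-\rho$ with high probability and about $1$ with probability $\rho$, where $\rho=r^2/\delta$. With constant probability the large value does not appear for $1/\rho$ steps, and the iterate moves uphill by $h=\eta/r$.

A smooth stair of width $h$ can have slope $h$. The push overcomes this slope when $h\lesssim\rho$, that is, when $r\gtrsim(\eta\delta)^{1/3}$. Each cycle then gains height $h^2$, or $\eta\delta/r^2$ per unit of step size. The stabilizer imposes $r\ge\sqrt\epsilon$, which gives the minimum in $\Lambda_k$.

### 4.2 Dependence on the Stabilizer

**Corollary 4.** In the setting of Theorem 3, let $\alpha=\min\{p,\,q,\,1-q,\,(p+q)/3\}$. Then
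$$R_K\le C\ln^2(2K/\epsilon)\,K^{-\alpha}\ \text{ for all }\epsilon\in(0,1],\qquad R_K\ge\frac{cK^{-\alpha}}{\ln^2(2K)}\ \text{ for }\epsilon\le K^{-2}.$$

*Proof.* See Appendix C.3. ∎

The mixed exponent is smaller than both $p$ and $q$ exactly when $p/2<q<2p$. For example, $p=q=1/2$ gives $\alpha=1/3$, although the noise and bias terms both decay like $K^{-1/2}$. The earlier exponent with logarithmic dependence on $1/\epsilon$ was $1/4$. For $p\ge1/3$, the best step size has $q=(3-p)/4$ and gives $\alpha=(1+p)/4$.

**Corollary 5.** In the setting of Theorem 3, let $q=1/2$ and $1/4\le p\le1$. Then for every $K$,
$$R_K\le C\ln^2(2K/\epsilon)\ \frac{\epsilon^{-(1-p)/(1+2p)}}{\sqrt K}.$$
For $K\ge\epsilon^{-3/(1+2p)}$, we also have
$$R_K\ge\frac c{\ln^2(2K)}\cdot\frac{\epsilon^{-(1-p)/(1+2p)}}{\sqrt K}.$$

*Proof.* See Appendix C.3. ∎

## 5 Conclusion

For power schedules in fixed dimension $d\ge2$, we have determined Adam's worst-case minimum expected squared gradient, jointly in $K$ and $\epsilon$, up to logarithms. The relaxed range of He et al. must cost a power of $1/\epsilon$ when $p<1$, but a much smaller power than in (1). We have not determined the logarithmic factors, the dependence on $d$ and $\beta$, or the rates for $p>1$. We also leave open whether identically distributed additive noise can produce the mixed term.

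## Appendix A. Technical Lemmas

Put
$$\tau_k=\eta_k+\delta_k+\lambda_k,\qquad r_k=(\epsilon+\tau_k^2)^{1/2},\qquad \tilde\Lambda_k=\eta_k+\frac{\delta_k^2}{r_k}+\frac{\eta_k\delta_k}{r_k^2}.$$

**Lemma 6.**

1. For $k\ge2$, the ratios $\eta_k/\eta_{k-1}$, $\delta_k/\delta_{k-1}$ and $r_k/r_{k-1}$ lie in $[\theta_k,1]$, and $\theta_k\ge\theta_2>0$.
2. We have $\tau_k^3/r_k^2\le9\tilde\Lambda_k$ and $\tilde\Lambda_k\le\Lambda_k\le18\tilde\Lambda_k$.
3. For $t\le n$, we have $\eta_n/r_n\le C\eta_t/r_t$ and $\delta_n/r_n\le C\delta_t/r_t$.

*Proof.* Part 1 follows from $(1-1/k)^a\ge1-1/k\ge\theta_k$ for $0\le a\le1$.

For part 2, drop the index. We have $\tau^3\le9(\eta^3+\delta^3+\eta\delta)$ and $r\ge\max\{\sqrt\epsilon,\eta,\delta,\lambda\}$, which gives the first two inequalities. If $\epsilon\ge\tau^2$, then $r^2\le2\epsilon$ and $\Lambda\le2\tilde\Lambda$. Otherwise $\Lambda\le\tau\le2\tau^3/r^2\le18\tilde\Lambda$.

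For part 3, the ratio $r_k/\eta_k$ is comparable to $1+\sqrt\epsilon/\eta_k+\delta_k/\eta_k+\lambda_k/\eta_k$. Each summand is either non-decreasing in $k$ or at most one. The same holds for $r_k/\delta_k$. ∎

We record two facts about momentum. First, $\mathbf m^k=\sum_{j\le k}\omega_{jk}\mathbf g^j$ with deterministic weights satisfying
$$0\le\omega_{jk}\le\beta^{k-j},\qquad\omega_{kk}\ge1-\beta,\qquad\sum_j\omega_{jk}\le1 .$$
Second, let $\gamma_k=\sum_{j\ge k}\eta_j\prod_{k<t\le j}\beta_t$ and $\tilde\eta_k=(1-\beta_k)\gamma_k$. Both lie between $(1-\beta)\eta_k$ and $\eta_k/(1-\beta)$, and
$$\gamma_k=\eta_k+\beta_{k+1}\gamma_{k+1},\qquad\gamma_k\mathbf m^k=\beta_k\gamma_k\mathbf m^{k-1}+\tilde\eta_k\mathbf g^k.\tag{3}$$

**Lemma 7 (Dubins and Savage, 1965).** Let $(Y_j)$ be an adapted square-integrable sequence with conditional means $M_j$ and conditional variances $V_j$. For all $a,b>0$,
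$$\mathbb P\Big(\exists J:\ \sum_{j\le J}(M_j-Y_j)\ge a\sum_{j\le J}V_j+b\Big)\le\frac1{1+ab}.$$

In particular, suppose that $M_j\ge y_j>0$ and $V_j\le\sigma y_j$. Taking $a=1/(2\sigma)$ and $b=14\sigma$ shows that, with probability at least $7/8$,
$$\sum_{j\le J}Y_j\ge\frac12\sum_{j\le J}y_j-14\sigma\quad\text{for all }J.\tag{4}$$

## Appendix B. Proofs for Section 3

### B.1 Lemmas for Theorem 2

Write $\mathbf u^k=P_k\mathbf m^k$ and $\mathbf u^0=\mathbf 0$. The first lemma is a version of the logarithmic sum bound of Défossez et al. (2022).

**Lemma 8.** For non-increasing weights $w_k\ge0$, almost surely
$$\sum_{k\le K}w_k\|\mathbf u^k\|^2\le C\ln(2K/\epsilon)\sum_{k\le K}w_k .$$

*Proof.* Fix a coordinate. We have $P_1^2(g^1)^2\le1$. For $k\ge2$,
$$\delta_kP_k^2(g^k)^2\le\ln\frac{v^k+\epsilon}{\theta_kv^{k-1}+\epsilon}\le\ln\frac{v^k+\epsilon}{v^{k-1}+\epsilon}+C\delta_k .$$
For $k\le n\le K$, we have $1/n\le\delta_n\le\delta_k\le n\delta_n/k$. Summation therefore gives $\sum_{k\le n}P_k^2(g^k)^2\le Cn\ln(2K/\epsilon)$.

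Next, $(m^k)^2\le\sum_j\beta^{k-j}(g^j)^2$ and $P_k^2\le P_j^2/\prod_{j<t\le k}\theta_t$. Since $\theta_t\ge\theta_2$ for $t\ge2$ and $\theta_t\to1$, it follows that
$$(u^k)^2\le C\sum_{j\le k}\Big(\frac{1+\beta}2\Big)^{k-j}P_j^2(g^j)^2 .$$
Thus $\sum_{k\le n}\|\mathbf u^k\|^2\le Cn\ln(2K/\epsilon)$ for all $n\le K$. Summation by parts finishes the proof. ∎

**Lemma 9.** For $a>0$, let $T(\mathbf y)=\max\{|\nabla_if(\mathbf y)|,a\}$ and
$$A_i(\mathbf z;a)=\min_{\mathbf y}\Big\{T(\mathbf y)+\frac{\|\mathbf y-\mathbf z\|^2}{2a}\Big\}.$$

1. The function $A_i(\cdot\,;a)$ is $1$-Lipschitz, and $T/2\le A_i(\cdot\,;a)\le T$.
2. We have $A_i(\mathbf z;a')\le\max\{a/a',a'/a\}\,A_i(\mathbf z;a)$.
3. There is a vector $\pi_i=\pi_i(\mathbf z)$ with $\|\pi_i\|\le2\min\{1,|\nabla_if(\mathbf z)|/a\}$ such that, for all $\Delta$,
$$A_i(\mathbf z+\Delta;a)\le A_i(\mathbf z;a)+\langle\pi_i,\Delta\rangle+\frac{\|\Delta\|^2}{2a}.$$

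*Proof.* Since $T$ is $1$-Lipschitz, so is $A_i$, and $T-a/2\le A_i\le T$. Together with $T\ge a$, this proves part 1. Part 2 holds for each of the two summands in the minimum.

For part 3, choose a minimizer $\mathbf y$ measurably and put $\pi_i=(\mathbf z-\mathbf y)/a$. Using the same $\mathbf y$ at $\mathbf z+\Delta$ gives the inequality. Comparing $\mathbf y$ with $\mathbf z$ gives $\|\mathbf y-\mathbf z\|\le2a$. If $|\nabla_if(\mathbf z)|\le a$, then $\mathbf y=\mathbf z$ and $\pi_i=\mathbf 0$. ∎

### B.2 Proof of Theorem 2

**Step 1: the capped preconditioner.** Let $W_k=(\mathbf v^k+r_k^2)^{-1/2}$, with $r_0=r_1$. Then $1/4\le W_k\le\min\{P_k,1/r_k\}$, and
$$0\le P_k-W_k\le\tau_k^2W_k^2P_k .$$
By Lemma 6, $W_k\le W_{k-1}/\theta_k$ for $k\ge2$, and clearly $W_1\le W_0$.

Fix $k$ and drop it from $\eta,\tilde\eta,\delta,\tau,r,\Lambda$. Write $W=W_{k-1}$, $D=|W_k-W|$ and $h=\eta/r$. Then
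$$D\le1/r,\qquad W_k\le CW,\qquad W_k-W\le-D+C\delta W.\tag{5}$$

Define $\mathbf z^k=\mathbf x^k-\beta_k\gamma_kW_{k-1}\mathbf m^{k-1}$ and $\Delta=\mathbf z^{k+1}-\mathbf z^k$. By (3),
$$\Delta=-\tilde\eta W\mathbf g^k+\mathbf e,\qquad\mathbf e=-\eta(P_k-W_k)\mathbf m^k-\gamma_k(W_k-W)\mathbf m^k .$$
Put $U^2=\|\mathbf u^k\|^2+\|\mathbf u^{k-1}\|^2$. The definition of $\mathbf z^k$ and the bounds above give
$$\|\mathbf z^k-\mathbf x^k\|+\|\Delta\|\le C\eta U,\qquad|e_i|\le C\eta\big(W_iU\tau^2/r+D_i\big).\tag{6}$$

Let $\mu=\nabla f(\mathbf x^k)$ and $\nu=\nabla f(\mathbf z^k)$, and set
$$S=\sum_iW_i\nu_i^2,\qquad Z=\Lambda(1+U^2),\qquad N=\sum_iW_i|\nu_i|\big(\delta+U\tau^2/r\big).$$
Since $\eta\le r$, (6) gives
$$\sum_iW_i(\nu_i-\mu_i)^2\le C\eta U^2\le CZ.\tag{7}$$
Lemma 6 gives $\delta^2/r\le\Lambda$ and $\tau^4/r^3\le9\Lambda$. By Young's inequality, for every $\kappa\in(0,1)$,
$$N\le\kappa S+CZ/\kappa.\tag{8}$$

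**Step 2: the objective.** Both $W$ and $\nu$ are $\mathcal F^k$-measurable, and
$$\langle\nu,W\mu\rangle\ge\frac S2-\frac12\sum_iW_i(\nu_i-\mu_i)^2.$$
The descent lemma, (6) and (7) therefore yield
$$\mathbb E\big[f(\mathbf z^{k+1})-f(\mathbf z^k)\big]\le\eta\,\mathbb E\Big[-\frac{1-\beta}2S+C_1\sum_iD_i|\nu_i|+CN+CZ\Big].\tag{9}$$

**Step 3: the correction term.** Let $H\ge1$ be a constant to be chosen. The constants in this step do not depend on $H$. Put $a=a_k=H\eta_k/r_k$ and
$$Q_k=\eta_k\sum_iW_{k-1,i}\,A_i(\mathbf z^k;a_k).$$
Write $A_i=A_i(\mathbf z^k;a)$ and $A_i^+=A_i(\mathbf z^{k+1};a)$. Lemmas 6 and 9 give $Q_{k+1}\le(1+C\delta)\eta\sum_iW_{k,i}A_i^+$. By (5) and Lemma 9,
$$\begin{aligned}(1+C\delta)W_{k,i}A_i^+-W_iA_i\le{}&-D_iA_i+C\delta W_i(A_i+\|\Delta\|)+D_i\|\Delta\|\\&+\frac{W_i\|\Delta\|^2}{2a}+W_i\langle\pi_i,\mathbf e\rangle-\tilde\eta W_i\langle\pi_i,W\mathbf g^k\rangle .\end{aligned}$$
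We bound the terms on the right in turn.

- Since $A_i\le|\nu_i|+a$, we have $\delta W_iA_i\le N+H\eta\delta/r^2\le N+HZ$.
- By (6), $\delta W_i\|\Delta\|\le C\eta U\le CZ$ and $W_i\|\Delta\|^2/a\le C\eta U^2\le CZ$.
- By (5) and (6), $D_i\|\Delta\|\le\eta D_i^2+C\eta U^2\le hD_i+CZ$.
- We have $\|\mathbf e\|\le C\eta(U\tau^2/r^2+\sum_jD_j)$. Use $\|\pi_i\|\le2|\nu_i|/a$ on the first part and $\|\pi_i\|\le2$ on the second. This gives $W_i\langle\pi_i,\mathbf e\rangle\le CN+Ch\sum_jD_j$.
- The conditional expectation of the last term is at most $C(\eta/a)W_i|\nu_i|\,\|W\mu\|$. Here $W_i|\nu_i|\le\sqrt{S/r}$, and $\|W\mu\|\le\sqrt{(2S+CZ)/r}$ by (7). So this expectation is at most $C(S+Z)/H$.

Summing over $i$ gives
$$\mathbb E[Q_{k+1}-Q_k]\le\eta\,\mathbb E\Big[-\sum_iD_i(A_i-C_2h)+\frac{C_3}HS+CN+CHZ\Big].\tag{10}$$

**Step 4: summation.** Let $B=4C_1$, and choose $H\ge4C_2$ so large that $BC_3/H\le(1-\beta)/8$. Since $A_i\ge\frac12\max\{|\nu_i|,Hh\}$, we have $A_i-C_2h\ge A_i/2\ge|\nu_i|/4$.

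Add $B$ times (10) to (9), and apply (8) with a small constant $\kappa$. For $\Psi_k=f(\mathbf z^k)+BQ_k$, we obtain
$$\mathbb E[\Psi_{k+1}-\Psi_k]\le\eta\,\mathbb E\Big[-\frac{1-\beta}4S+CZ\Big].$$
We have $\Psi_1\le f(\mathbf x^1)+C$ and $\Psi_{K+1}\ge\inf f$. Also $\|\mu\|^2\le4\sum_iW_i\mu_i^2\le8S+CZ$. Sum over $k$, and apply Lemma 8 with $w_k=\eta_k\Lambda_k$. Since $\eta_1\Lambda_1\ge1$, this proves (2).

Finally, $\eta_k\ge K^{-q}$ for $k\le K$, and $\sum_{k\le K}\eta_k\Lambda_k\le(1+\ln K)K^{1-q}\Gamma_K$. The last assertion follows. ∎

## Appendix C. Proofs for Section 4

Extra coordinates can be given zero gradients, so it suffices to work in dimensions one and two.

### C.1 Lemmas for Theorem 3

Consider Adam on $\mathbb R$ with $x^1=0$ and $g^k=F'(x^k)+\zeta_k$. Suppose that $F(0)=0$, $|F'|\le1/8$, and $F'$ is $\frac12$-Lipschitz. Suppose also that $(\zeta_k)$ is a martingale difference sequence, generated without reference to the iterates, with $|\zeta_k|\le1/4$.

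For $G\in[0,1]$ and $n\le K$, we say that this instance *climbs at rate $G$ until time $n$* if, with probability at least $7/8$,
$$F(x^k)\ge G\,s_{\min\{k,n\}}-\tfrac18\quad\text{for all }k\le K .$$

**Lemma 10.** If some instance climbs at rate $G$ until time $n$, then $R_K\ge c(1+Gs_n)/s_K$. In particular, $F=0$ and $\zeta=0$ give $R_K\ge cK^{q-1}$.

*Proof.* Let $b^2=\kappa(1+Gs_n)/s_K\le2\kappa$, where $\kappa$ is a small constant. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=\min\{1,\max\{0,t+3/2\}\}$. Then $\varphi\ge-1$, and $\varphi(t)=t$ for $t\ge-1/2$. Set
$$f(x,y)=\varphi(F(x)+by),\qquad\mathbf g^k=\nabla f(x^k,y^k)+(\zeta_k,\xi_k),$$
where the $\xi_k$ are independent and uniform on $\{\pm1/2\}$. Start at the origin. Assumptions 1 and 2 hold when $b\le1/8$.

First run Adam on $F(x)+by$ with the same noise, so that the coordinates decouple. In the second coordinate, $v^k\in[(\frac12-b)^2,(\frac12+b)^2]$. Hence $|P_k-\bar P|\le Cb$, where $\bar P=(\frac14+\epsilon)^{-1/2}$. Using (3), we get
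$$y^k\ge-\bar P\sum_{j<k}\tilde\eta_j\xi_j-Cbs_k-C .$$
Apply Lemma 7 to the variables $-b\bar P\tilde\eta_j\xi_j$ with parameters $56$ and $1/8$. With probability at least $7/8$,
$$by^k\ge-Cb^2s_k-Cb-\tfrac18\quad\text{for all }k.$$
For $k\le K$, we have $b^2s_k\le\kappa(1+Gs_{\min\{k,n\}})$. So for small $\kappa$, with probability at least $3/4$, we have $F(x^k)+by^k\ge-1/2$ for all $k\le K$.

On this event the run coincides with the run on $f$, and $\|\nabla f(x^k,y^k)\|\ge b$ for all $k\le K$. Thus $R_K\ge3b^2/4$. ∎

**Lemma 11 (Noise term).** We have $R_K\ge c\eta_K$.

*Proof.* Let $f(x)=(1-\cos\omega x)/2$ and $x^1=\pi/(2\omega)$, where $\omega$ is a small constant. Let $g^k\in\{\pm1\}$ have conditional mean $f'(x^k)$. Then $P_k=P=(1+\epsilon)^{-1/2}$ for all $k$.

By (3), $z^k=x^k-\beta_k\gamma_kPm^{k-1}$ satisfies $z^{k+1}=z^k-\tilde\eta_kPg^k$ and $|z^k-x^k|\le C\eta_k$. Put $\phi_k=\omega\tilde\eta_kP\in[c_0\omega\eta_k,C\omega\eta_k]$ and $X_k=\sin^2(\omega z^k)$. The addition formula gives
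$$\mathbb E[X_{k+1}\mid\mathcal F^k]=\sin^2\phi_k+X_k\cos2\phi_k-\tfrac12f'(x^k)\sin(2\omega z^k)\sin2\phi_k .$$
The last term is at most $2\phi_kX_k+C\phi_k\omega^2\eta_k^2$ in absolute value. For small $\omega$, it follows that
$$\mathbb EX_{k+1}\ge(1-4\phi_k)\,\mathbb EX_k+\phi_k^2/4 .$$
Since $X_1=1$, induction gives $\mathbb EX_k\ge c_0\omega\eta_k/16$. Hence $\mathbb E\sin^2(\omega x^k)\ge\frac12\mathbb EX_k-C\omega^2\eta_k^2\ge c\eta_k$ for all $k$. ∎

**Lemma 12 (Staircase).** Let $p<1$ and $q>p/2$. There are constants $c_*$ and $n_0$ with the following property. If $n_0\le n\le K$ and $\epsilon\le c_*\delta_n$, then some instance climbs until time $n$ at rate
$$G=\frac c{\ln n}\Big(\frac{\delta_n^2}{r_n}+\frac{\eta_n\delta_n}{r_n^2}\Big).$$

*Proof.* We choose small constants $\kappa$ and $c_*$, then a large constant $k_0$, and then $n_0$. The constants in Steps 1–4 do not depend on these choices.

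**Step 1: the instance.** Let $w=\kappa(\delta_n+\eta_n/r_n)$. Let $\psi$ be the $1$-periodic function that vanishes on $[0,\frac12]$ and is a tent with slopes $\pm\frac12$ on $[\frac12,1]$. Its mean is $1/32$. For a multiple $X$ of $w$, fixed in Step 5, define
$$F'(x)=w\,\psi(x/w)\,\mathbf 1\{x\le X\},\qquad F(0)=0.$$
Then $0\le F'\le w$, and $F'$ vanishes on each *flat* $[jw,(j+\frac12)w]$, $j\in\mathbb Z$. Moreover,
$$F(x)\ge\frac w{32}\min\{x,X\}-w^2.\tag{11}$$

The noise is zero before time $k_0$, so $x$, $m$ and $v$ stay at zero until then. From time $k_0$ we run consecutive cycles, for as long as their starting time $t$ is at most $n$. Afterwards the noise is zero again.

For the cycle starting at $t$, write
$$\eta=\eta_t,\quad\delta=\delta_t,\quad r=r_t,\quad h=\eta/r,\quad\rho=r^2/\delta,\quad\Pi_k=\prod_{t<j\le k}\theta_j .$$
Since $q>p/2$, we have $\tau_t^2/\delta_t\to0$. Hence $\rho\le2c_*$ for large $k_0$. From $r\ge\delta$, $r^3\ge\eta\delta$ and Lemma 6, we get
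$$\delta\le\rho,\qquad h\le\rho,\qquad w\le C\kappa\max\{\delta,h\}\le\rho.\tag{12}$$

Let $t'$ be the first time with $\Pi_{t'}\le\rho$. The cycle has three phases.

- *Kick.* The noise $\zeta_t$ is uniform on $\{\pm1/4\}$.
- *Rest.* We set $\zeta_k=0$ for $t<k<t'$.
- *Burst.* This phase has $\lfloor1/(2\rho)\rfloor$ steps and starts at $t'$. The noise is $-\rho/4$ (a *push*) with probability $1-\rho$, and $(1-\rho)/4$ (a *spike*) with probability $\rho$. After the first spike, it is zero for the remainder of the burst.

The cycle has deterministic length at most $C\ln t/\delta$. This is at most $t$, because $p<1$ and $k_0$ is large. Thus $\eta_k\in[\eta/2,\eta]$ and $\delta_k\in[\delta/2,\delta]$ throughout the cycle.

The kick ensures $v^k\ge c\delta\Pi_k$. We have $\Pi_k\ge\rho(1-\delta/2)^{-(t'-1-k)}$ for $t\le k<t'$, and $\Pi_k\ge\rho/2$ during the burst. Therefore
$$P_k\le C/r\ \text{ throughout the cycle},\qquad\sum_{t\le k<t'}P_k\le\frac C{\delta r}.\tag{13}$$

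**Step 2: the losses are small.** Split $m^k$ linearly into three parts:

- the *slope part* $m_F^k\in[0,w]$, generated by all values $F'(x^j)$;
- the *push part*, generated by the pushes of this cycle;
- the *jump part*, generated by all other noise.

Split each step $-\eta_kP_km^k$ in the same way.

The noise up to and including the kick contributes at most $\beta^{k-t}$ to $|m^k|$, while $P_k\le C\delta^{-1/2}\theta_t^{-(k-t)/2}$. The same bounds hold for a spike, counted from the time it occurs. For large $k_0$, we have $\sqrt{\theta_t}\ge(1+\beta)/2$. So the jump part moves the iterate through a total distance of at most
$$J=C\eta/\sqrt\delta=C\sqrt\rho\,h .$$
During the burst, the slope part moves the iterate by at most $Chw/\rho\le C\kappa h$, by (12) and (13).

Let $T=\sum_{t\le k<t'}\eta_kP_km_F^k$ be the movement due to the slope part before the burst. We claim that
$$T\le C(\kappa+\sqrt{c_*})\,h.\tag{14}$$
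If $\delta\ge h$, then (12) and (13) give $T\le Chw/\delta\le C\kappa h$.

Now let $\delta<h$, so that $w\le C\kappa h$. Interpolate the iterates linearly in time. Suppose $x^{t'}<x^t$, and consider a flat contained in $[x^{t'},x^t]$. The path crosses it from right to left during a time interval $[\sigma_1,\sigma_2]$ in which it stays inside that flat. Different flats give disjoint intervals.

For integers $k$ with $\lfloor\sigma_1\rfloor\le k\le\sigma_2$, we have $m_F^k\le w\beta^{k-\lfloor\sigma_1\rfloor}$. Hence the slope part contributes at most $Chw\le w/4$ to the crossing. The flat has width $w/2$, so the jump part contributes at least $w/4$. There are thus at most $4J/w$ such flats.

It follows that $x^t-x^{t'}\le4J+2w$, which also holds trivially if $x^{t'}\ge x^t$. So $T\le5J+2w$, and (14) is proved.

**Step 3: the denominator is small during the burst.** We show by induction over cycles that $v^t\le5\delta$. This is clear for the first cycle.

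Assume it for the current cycle. Let $\bar V=v^{t'-1}+\epsilon$ and $\Pi'_k=\prod_{k<j<t'}\theta_j$. For $t\le k<t'$, we have $v^k+\epsilon\le\bar V/\Pi'_k$, and so $\Pi'_k\le P_k\sqrt{\bar V}$. Also $\Pi'_t\le2\rho$ and $F'(x^k)\le m_F^k/(1-\beta)$. Using $T\le h$ and $w\le\rho$, we obtain
$$\bar V=\epsilon+\Pi'_tv^t+\sum_{t<k<t'}\delta_k\Pi'_kF'(x^k)^2\le Cr^2+C\frac{\delta wT}\eta\sqrt{\bar V}\le Cr^2+Cr\sqrt{\bar V}.$$
Hence $\bar V\le Cr^2$.

Apart from a spike, the gradients in the burst have size at most $\rho$. Together they add at most $\delta\rho=r^2$ to $v$, and a spike adds at most $\delta$. At the end of the cycle, $v\le Cr^2+\delta\le2\delta$, since $c_*$ is small. The next cycle has its own parameter $\delta$ at least half as large, and its kick adds at most that parameter. This closes the induction.

**Step 4: the expected gain.** The push part always moves the iterate to the right, by at most $Ch$ in total. With conditional probability at least $1/2$ there is no spike. In that case $P_k\ge c/r$ throughout the burst, and the push part of $m^k$ is at most $-(1-\beta)\rho/4$. It then moves the iterate by at least $c_1h$.

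Let $Y$ be the displacement over the cycle. By Step 2, for small $\kappa$ and $c_*$,
$$\mathbb E[Y\mid\mathcal F^t]\ge\frac{c_1}2h-C(\kappa+\sqrt{c_*})h\ge\frac{c_1}4h=:y .$$
The total distance travelled in the cycle is at most $Ch\le C$. Hence $\operatorname{Var}(Y\mid\mathcal F^t)\le Cy$.

**Step 5: the whole run.** The step sizes in a cycle sum to at most $C\eta\ln n/\delta$. By Lemma 6, $y$ is at least $2u$ times this sum, where $u=c\delta_n/(r_n\ln n)$. By (4), with probability at least $7/8$, we have $x^k\ge us_k-C_4$ up to the end of the last cycle. That cycle ends no earlier than time $n$.

Afterwards, as long as $x^k\ge X$, the gradients vanish. The remaining momentum then moves the iterate by at most $Ch\le C_5$, by (13) and geometric decay. Neither $C_4$ nor $C_5$ depends on $X$. Let $X$ be the largest multiple of $w$ not exceeding $us_n-C_4-C_5$. Then the iterate stays above $X$ after the last cycle.

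On the event above, (11) gives
$$F(x^k)\ge\frac{wu}{32}\,s_{\min\{k,n\}}-Cw\quad\text{for all }k.$$
Finally, $w\le\delta_n+(\eta_n^2/\delta_n)^{1/3}\to0$, so $Cw\le1/8$ for $n\ge n_0$. ∎

**Lemma 13 (Large stabilizer).** Let $p<1$ and $\epsilon>c_*\delta_K$, and let $K$ exceed a sufficiently large constant. Then some instance climbs until time $K$ at rate $c\delta_K^2/(\sqrt\epsilon\ln^2K)$.

*Proof.* Let $F(x)=ax$ with $a=\kappa\delta_K/\ln K$, where $\kappa$ is a small constant. The noise is zero before time $k_0=\lceil(\ln K)^{2/(1-p)}\rceil$. From then on we run consecutive cycles.

For the cycle starting at $t$, put $D=\delta_t+\epsilon$ and $S=\sqrt{\epsilon/D}$. Its length is $N=\lceil A\ln K/D\rceil$, where the constant $A\ge1$ ensures $\beta^{N-1}\le K^{-2}$. The noise $\zeta_t$ equals $S/4$ with probability $1/3$ and $-S/8$ with probability $2/3$. It is zero at the other times of the cycle.

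We first bound $v^{t-1}$. The weights $\delta_k\prod_{k<j<t}\theta_j$ of $(g^k)^2$ in $v^{t-1}$ sum to one. By Lemma 6, they are non-decreasing in $k$. So the weight of the first step of an earlier cycle is at most the average weight over that cycle. Each cycle satisfies $S^2/N\le\epsilon$, and therefore $v^{t-1}\le2a^2+2\epsilon\le C\epsilon$.

Let $P_k^+$ and $P_k^-$ be the values of $P_k$ under the positive and negative outcomes of $\zeta_t$. For $k$ in the cycle,
$$\mathbb E[-\zeta_tP_k\mid\mathcal F^t]=\frac S{12}(P_k^--P_k^+)\ge0 .$$
At $k=t$, both values of $v^t+\epsilon$ are at most $C\epsilon$, and they differ by at least $3\delta_tS^2/64$. So the expected displacement due to $\zeta_t$ is at least
$$\frac{c\eta_t\delta_tS^3}{\epsilon^{3/2}}=\frac{c\eta_t\delta_t}{D^{3/2}}\ge\frac{c\eta_t\delta_K}{D\sqrt\epsilon}=:2y .$$
Here we used that $\delta/\sqrt{\delta+\epsilon}$ increases with $\delta$, and that $\delta_K\le C\epsilon$.

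The slope moves the iterate by at most $\eta_tNa/\sqrt\epsilon\le C\kappa y$. Earlier noise moves it by at most $C\eta_tK^{-2}/\sqrt\epsilon\le Cy/K$. Hence the displacement over the cycle has conditional mean at least $y$.

The total distance travelled in the cycle is at most $C\eta_t/\sqrt D$. So the conditional variance is at most $Cy/\delta_K$. Also $y\ge2u\sum_{t\le k<t+N}\eta_k$, where $u=c\delta_K/(\sqrt\epsilon\ln K)$.

For large $K$, both $|x^{k_0}|\le ak_0/\sqrt\epsilon$ and $us_{k_0}$ are at most one. By (4), with probability at least $7/8$,
$$x^k\ge us_k-C/\delta_K\quad\text{for all }k\le K.$$
Multiplying by $a$ gives $F(x^k)\ge au\,s_k-C\kappa/\ln K\ge au\,s_k-1/8$. ∎

### C.2 Proof of Theorem 3

We must show that, for every $n\le K$,
$$K^{1-q}R_K\ge\frac{c\,n^{1-q}\Lambda_n}{\ln^2(2K)}.\tag{15}$$
Lemmas 10 and 11 give
$$K^{1-q}R_K\ge c\max\{1,K^{1-2q}\}\ge c\,n^{1-q}\eta_n.\tag{16}$$
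This settles three cases:

- bounded $n$;
- $q\le p/2$, because then $\Lambda_n\le3\eta_n$;
- $p=1$, because then $n^{1-q}(\delta_n+\lambda_n)\le1+n^{2(1-2q)/3}\le2\max\{1,K^{1-2q}\}$.

Now let $p<1$, $q>p/2$ and $n\ge n_0$, with $n_0$ large enough for Lemmas 12 and 13. If $\epsilon\le c_*\delta_n$, then (15) follows from Lemmas 10 and 12, inequality (16), and $\Lambda_n\le18\tilde\Lambda_n$.

Suppose instead that $\epsilon>c_*\delta_n$. Then $\Lambda_n\le C\eta_n+\delta_n^2/\sqrt\epsilon$, and (16) handles the first term. Let $n_1$ be the least index at least $n_0$ with $\epsilon>c_*\delta_{n_1}$. The quantity $n^{1-q}\delta_n^2/\sqrt\epsilon$ is monotone in $n$, so it suffices to treat $n=K$ and $n=n_1$.

For $n=K$, apply Lemmas 10 and 13. For $n=n_1$, the inequality $\sqrt\epsilon\ge\sqrt{c_*}\,\delta_{n_1}$ gives
$$\delta_{n_1}^2/\sqrt\epsilon\le C\Lambda_{n_1}\le C\Lambda_{n_1-1}.$$
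The index $n_1-1$ is either below $n_0$ or satisfies $\epsilon\le c_*\delta_{n_1-1}$, so it has already been treated. This proves (15). ∎

### C.3 Proofs of Corollaries 4 and 5

We always have $\Lambda_n\le n^{-q}+n^{-p}+n^{-(p+q)/3}$. Equality holds for $n\le K$ when $\epsilon\le K^{-2}$. A power of $n$ is maximized at $n=1$ or $n=K$. Thus $\Gamma_K\le3K^{-\alpha}$ for all $\epsilon$, and $\Gamma_K\ge K^{-\alpha}$ when $\epsilon\le K^{-2}$. Theorems 2 and 3 give Corollary 4.

For $q=1/2$,
$$\sqrt n\,\Lambda_n=1+\min\Big\{n^{1/2-p},\frac{n^{1/2-2p}}{\sqrt\epsilon}\Big\}+\min\Big\{n^{(1-p)/3},\frac{n^{-p}}\epsilon\Big\}.$$
The second minimum is at most $\epsilon^{-(1-p)/(1+2p)}$. It attains this order at $n=\lfloor\epsilon^{-3/(1+2p)}\rfloor$.

The first minimum is at most one for $p\ge1/2$. For $1/4\le p<1/2$, it is at most $\epsilon^{-(1-2p)/(4p)}$, and $(1-2p)/(4p)\le(1-p)/(1+2p)$. Theorems 2 and 3 give Corollary 5. ∎
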